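# Borel Classes of Evenly Convex Sets and of Their Strict Dual Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Borel class of a nonempty evenly convex set in $\mathbb{R}^n$ is compared with that of its strict dual cone (i.e., the cone of the strict linear inequalities which hold on the set). From the third level of the Borel hierarchy on, additive and multiplicative classes are shown to be exchanged exactly. At the second level the exchange is exact only for $n\le 2$. An $F_\sigma$ set always has a $G_\delta$ cone, whereas, for $n\ge 2$, the cone of a $G_\delta$ set is an iterated difference of $2n-3$ sets of type $F_\sigma$. This number cannot be lowered, even for solution sets of countable systems of strict linear inequalities. Sharp bounds are also obtained for every finite level of the difference hierarchy over the $F_\sigma$ sets, and for evenly convex hulls of countable sets.

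**Key words:** Evenly convex sets, strict inequalities, semi-infinite systems, dual cones, Borel classes, difference hierarchy.

## 1 Introduction

Let

$$F:=\{x\in\mathbb{R}^n \mid a_t'x<b_t,\ \forall t\in S;\ a_t'x\le b_t,\ \forall t\in W\}\neq\emptyset \tag{1.1}$$

and

$$K^<:=\{(a,b)\in\mathbb{R}^{n+1}\mid a'x<b,\ \forall x\in F\},$$

where $S$ and $W$ are arbitrary index sets. The sets (1.1) are the nonempty evenly convex sets of Fenchel [3], that is, the nonempty intersections of open halfspaces (see [2] and [8]). The **strict dual cone** $K^<$ was introduced by Goberna, Jeyakumar and Dinh [4], who used it to decide containments between such sets. They also found a topological duality between $F$ and $K^<$ (Propositions 5.1–5.3 in [4]): $F$ is open exactly when $K^<\cup\{0_{n+1}\}$ is closed, a compact $F$ has an open cone, and a relatively open cone comes from a closed $F$.

These results concern the first level of the Borel hierarchy, but evenly convex sets occur at all levels: an open disk together with any part of its boundary is one. The problem studied here is whether the duality continues through the hierarchy. The definition of $K^<$ gives little information, since for a Borel set $F$ it only shows that $K^<$ is coanalytic.

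The duality breaks down at the second level, by an amount which grows with the dimension, and is restored at the third. Write $\mathcal{D}_j$ for the class of the sets $A_1\setminus(A_2\setminus(\cdots\setminus A_j))$ with $A_1\supset\dots\supset A_j$ of type $F_\sigma$. We prove the following statements.

- For $3\le\alpha<\omega_1$, $F$ is $\Sigma^0_\alpha$ if and only if $K^<$ is $\Pi^0_\alpha$, and $F$ is $\Pi^0_\alpha$ if and only if $K^<$ is $\Sigma^0_\alpha$ (Proposition 3.2).
- If $F$ is $F_\sigma$, then $K^<$ is $G_\delta$. If $F$ is $G_\delta$ and $n\ge2$, then $K^<\in\mathcal{D}_{2n-3}$. These are the first cases of sharp bounds for all the classes $\mathcal{D}_j$ and their complements (Propositions 4.2 and 4.3).
- For each $n\geq 2$, the level $2n-3$ is reached with $S$ countable and $W=\emptyset$ (Proposition 5.3).

The last statement measures the difference between the Farkas Lemmas for weak and for strict inequalities. The weak consequences of a consistent system always form a closed cone. The strict consequences of a strict system form an evenly convex hull (Proposition 5.4 in [4]), and no class $\mathcal{D}_j$ contains these hulls in all dimensions, even for countable systems.

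Apart from [4], the closest work known to us deals with extreme and exposed points. Choquet, Corson and Klee [1] wrote the set of exposed points of a $d$-dimensional compact convex set as the union of a $G_\delta$ set, an $F_\sigma$ set and $d-2$ differences of $F_\sigma$ sets. Holický and Laczkovich [6] showed that a single difference does not suffice in $\mathbb{R}^3$. The extreme points and the exposed points of a convex Borel set form Borel sets, but Holický and Keleti [5] proved that their class can be arbitrarily high for convex $G_\delta$ sets in $\mathbb{R}^4$. Sorting convex sets by dimension and coding subsets of a circle on a cylinder are familiar devices in this literature (see also [10]), and we use both. Our transfer of classes along a projection is an elementary instance of an idea of Saint Raymond [11]. We know of no earlier determination of the Borel class of $K^<$ beyond the first level.

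The upper bounds rest on the fact that one relative interior point of a face of $\operatorname{cl}F$ decides whether that face meets $F$. Each possible dimension of the faces has a cost, except that the facets turn out to cost nothing. The lower bound for countable systems comes from a self-similar construction which gains two levels with each new variable.

Section 2 fixes the notation and reduces the problem to bounded sets. Section 3 proves the exact duality. Section 4 treats the second level. Section 5 deals with countable systems and evenly convex hulls.

## 2 Preliminaries: Borel Classes and Fenchel Polars

We write $\operatorname{int}X$, $\operatorname{ri}X$, $\operatorname{cl}X$, $\operatorname{co}X$ and $\sigma_X$ for the interior, relative interior, closure, convex hull and support function of $X$. The **evenly convex hull** $\operatorname{eco}X$ is the intersection of the open halfspaces which contain $X$. If $C$ is evenly convex and $x\notin C$, there is $v$ with $v'y<v'x$ for all $y\in C$. Every closed convex set is the solution set of countably many strict linear inequalities. If $E$ is convex and $\pi$ is linear, then $\pi(\operatorname{ri}E)=\operatorname{ri}\pi(E)$ (Theorem 6.6 in [9]).

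By a **space** we mean a $\sigma$-compact subset of a Euclidean space. The $F_\sigma$ subsets of a space are its $\sigma$-compact subsets. If $A=\bigcup_{i\geq 1}A_i$, with $A_i$ compact, then $A=\{h>0\}$ for the upper semicontinuous (usc) function $h=\sup_i2^{-i}\mathbf 1_{A_i}$. The Borel classes $\Sigma^0_\alpha$ and $\Pi^0_\alpha$ are numbered as in [7], so that $\Sigma^0_2=F_\sigma$ and $\Pi^0_2=G_\delta$. The class of the complements of the members of $\Gamma$ is denoted by $\check\Gamma$.

A **level function of height $j$** on a space $X$ is a map $\nu:X\to\{0,\dots,j\}$ such that all the sets $\{\nu\ge i\}$ are $\sigma$-compact. Thus $\mathcal{D}_j$ consists of the sets $\{\nu\text{ odd}\}$ and $\check{\mathcal{D}}_j$ of the sets $\{\nu\text{ even}\}$, with $\nu$ of height $j$. We have $\mathcal{D}_1=F_\sigma$, $\check{\mathcal{D}}_1=G_\delta$ and

$$\mathcal{D}_j\cup\check{\mathcal{D}}_j\subset\mathcal{D}_{j+1}\cap\check{\mathcal{D}}_{j+1}.$$

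In the unit circle $\mathbb{T}\subset\mathbb{R}^2$, neither of $\mathcal{D}_j$ and $\check{\mathcal{D}}_j$ contains the other (Section 22.E in [7]).

From now on a **class** is one of $\mathcal{D}_j$, $\check{\mathcal{D}}_j$ ($j\ge1$), $\Sigma^0_\alpha$, $\Pi^0_\alpha$ ($3\le\alpha<\omega_1$), the analytic sets or the coanalytic sets. Each class $\Gamma$ has two immediate properties.

**(P1)** $\Gamma$ contains $\emptyset$ and the whole space, and is stable under preimages by continuous maps between spaces.

**(P2)** If a space is partitioned into finitely many $\sigma$-compact sets $X_i$, and $B\cap X_i$ is of class $\Gamma$ in $X_i$ for each $i$, then $B\in\Gamma$.

We write $A\sim B$ if $A$ and $B$, each in its own ambient space, belong to the same classes.

The **Fenchel polar** [3] of $X\subset\mathbb{R}^n$ is $X^e:=\{u\mid u'x<1,\ \forall x\in X\}$. If $0_n\in X$, then $X^{ee}=\operatorname{eco}X$. If $0_n\in F$, then (P1) and (P2) give

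$$K^<=\{(a,b)\mid b>0,\ a/b\in F^e\}\sim F^e. \tag{2.1}$$

We call a set **normalized** if it is bounded, evenly convex and a neighbourhood of the origin. If $C$ is normalized, then so is $C^e$, and $C^{ee}=C$.

**Proposition 2.1** *For each nonempty evenly convex set $F\subset\mathbb{R}^n$ there exist $m\le n$ and a normalized set $C\subset\mathbb{R}^m$ such that $F\sim C$ and $K^<\sim C^e$.*

**Proof.** An affine change of coordinates changes $K^<$ by a linear isomorphism. If $(a,b)\in K^<$, then $a$ is orthogonal to the lineality space of $\operatorname{cl}F$, so that $F$ is invariant under translations by that space. Hence we may assume that $F=F_1\times\mathbb{R}^p\times\{0_q\}$, where $F_1\subset\mathbb{R}^m$ is evenly convex, $0_m\in\operatorname{int}F_1$ and $\operatorname{cl}F_1$ contains no line. Then $F\sim F_1$ and

$$K^<\sim F^e=F_1^e\times\{0_p\}\times\mathbb{R}^q\sim F_1^e.$$

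The set $F_1^e$ is bounded, and it has an interior point $c$ because $\operatorname{cl}F_1$ contains no line. Thus $C:=(F_1^e-c)^e$ is normalized and $C^e=F_1^e-c\sim K^<$. Since $0_m\in F_1^e$ and $F_1^{ee}=F_1$,

$$C=\{y\mid 1+c'y>0,\ y/(1+c'y)\in F_1\}.$$

The map $y\mapsto y/(1+c'y)$ is a homeomorphism of $\{y\mid c'y>-1\}$ onto $\{x\mid c'x<1\}\supset F_1$. Therefore $C\sim F_1$. $\square$

If $m\le1$, then $C$ and $C^e$ belong to every class, so only $m\ge2$ needs attention.

## 3 Exact Duality from the Third Level On

Let $C\subset\mathbb{R}^m$ be normalized, with $m\ge2$. Put $D:=\operatorname{cl}C$, let $\mathbb{S}$ be the unit sphere, and define

$$E(u):=\{x\in D\mid u'x=\sigma_D(u)\},\qquad N:=\{u\in\mathbb{S}\mid E(u)\cap C\ne\emptyset\}.$$

Since $C^e=\{\sigma_D<1\}\cup\{u/\sigma_D(u)\mid u\in\mathbb{S}\setminus N\}$, we have

$$C^e\sim\mathbb{S}\setminus N. \tag{3.1}$$

**Proposition 3.1** *If $u\in N$, then $\operatorname{ri}E(u)\subset C$.*

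**Proof.** Suppose that $x\in\operatorname{ri}E(u)$ and $x\notin C$. Take $v$ with $v'y<v'x$ for all $y\in C$. Then $v$ attains its maximum over $D$ at $x$, so that it is constant on $E(u)$. Hence $E(u)\cap C=\emptyset$. $\square$

Next we choose points in these relative interiors. Let $0\le k\le m-1$, let $\pi:\mathbb{R}^m\to\mathbb{R}^k$ be a coordinate projection, and let $B\subset\mathbb{R}^k$ be a closed ball with rational centre $q$ and positive rational radius (a point if $k=0$). Put

$$Z:=\{u\in\mathbb{S}\mid B\subset\pi(E(u))\},\qquad R_Z:=\{(u,x)\mid u\in Z,\ x\in E(u),\ \pi x=q\}.$$

Both sets are compact, because the graph of $E$ over $\mathbb{S}$ is compact. Let $\mathcal{Z}_k$ be the countable family of the sets $Z$, indexed by the pairs $(\pi,B)$. Its union is

$$A_k:=\{u\in\mathbb{S}\mid\dim E(u)\ge k\},$$

which is therefore $\sigma$-compact. Note that $A_0=\mathbb{S}$, and put $A_m:=\emptyset$. For $u\in Z\in\mathcal{Z}_k$ we have two facts.

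**(R1)** There is $\hat x\in\operatorname{ri}E(u)$ with $(u,\hat x)\in R_Z$, since $q\in\operatorname{ri}\pi(E(u))=\pi(\operatorname{ri}E(u))$.

**(R2)** If $u\notin A_{k+1}$, then $\hat x$ is the only point $x$ with $(u,x)\in R_Z$. Indeed, $\dim E(u)=k=\dim\pi(E(u))$, so that $\pi$ is injective on $E(u)$.

**Proposition 3.2** *Let $F\subset\mathbb{R}^n$ be nonempty and evenly convex. Let $\Gamma$ be $\Sigma^0_\alpha$ or $\Pi^0_\alpha$, with $3\le\alpha<\omega_1$, or the class of analytic sets, or that of coanalytic sets. Then*

$$F\in\Gamma\iff K^<\in\check\Gamma.$$

**Proof.** By Proposition 2.1 and the identity $C^{ee}=C$, it suffices to prove that $C\in\Gamma$ implies $C^e\in\check\Gamma$, for all normalized $C$ and all $\Gamma$ in the statement.

Let $Z\in\mathcal{Z}_k$ and $Q:=Z\setminus A_{k+1}$. By (R1) and (R2), $R_Z\cap(Q\times D)$ is the graph of a map $r:Q\to D$ with $r(u)\in\operatorname{ri}E(u)$. This graph is closed in $Q\times D$ and $D$ is compact, so that $r$ is continuous. By Proposition 3.1, $N\cap Q=r^{-1}(C)$, which is of class $\Gamma$ in $Q$.

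The countably many sets $Q$ are $G_\delta$ and cover $\mathbb{S}$. If $\Gamma$ is $\Sigma^0_\alpha$ with $\alpha\ge3$, or the class of analytic sets, then $\Gamma$ is stable under countable unions and under intersections with $G_\delta$ sets. Hence $N\in\Gamma$. In the remaining cases the same argument applies to $\mathbb{S}\setminus N$, and again $N\in\Gamma$. Now use (3.1). $\square$

Convexity alone gives no bound at all.

**Example 3.1** Let $B\subset\mathbb{T}$ be any Borel set. There are a $G_\delta$ set $G\subset\mathbb{R}$ and a continuous bijection $\varphi:G\to B$ (Theorem 13.7 in [7]). The set

$$X:=\{(p,t)\in\mathbb{R}^2\times\mathbb{R}\mid\|p\|<1\}\cup\{(\varphi(t),t)\mid t\in G\}$$

is $G_\delta$, and it is convex because $\varphi$ is injective. For $\theta\in\mathbb{T}$, the inequality $\theta'p<1$ holds on $X$ if and only if $\theta\notin B$.

## 4 The Second Level and the Dimension

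We keep the notation of Section 3. The faces of $D$ have $m$ possible dimensions. The next result shows that the two largest can be handled together, which is what makes the bounds sharp.

**Proposition 4.1** *For $0\le k\le m-2$ there is a $\sigma$-compact set $R_k\subset\{(u,x)\mid u\in A_k,\ x\in E(u)\}$ which projects onto $A_k$ and has the following property. If $(u,x)\in R_k$, and either $u\notin A_{k+1}$ or $k=m-2$, then*

$$u\in N\iff x\in C. \tag{4.1}$$

**Proof.** For $k<m-2$, take $R_k:=\bigcup_{Z\in\mathcal{Z}_k}R_Z$ and apply (R1), (R2) and Proposition 3.1.

Let $Z\in\mathcal{Z}_{m-2}$. Call $(u,x)\in R_Z$ *exceptional* if (4.1) fails, that is, if $u\in N$ and $x\notin C$. We shall prove that the exceptional pairs form a discrete set. A discrete set is locally closed, so that its complement in $R_Z$ is $\sigma$-compact. This complement contains the pairs $(u,\hat x)$ of (R1), and so it projects onto $Z$. The union of these complements is then the required set $R_{m-2}$.

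Let $L:=\pi^{-1}(q)$, a plane with direction $L_0:=\ker\pi$. Fix an exceptional pair $(u,x)$ and take $\hat x\in L\cap\operatorname{ri}E(u)\subset C$. Since $\hat x\ne x$, (R2) shows that $\dim E(u)=m-1$. Choose $v$ with $v'y<v'x$ for all $y\in C$.

The plane $L$ meets $\operatorname{int}D$, because $q\in\operatorname{int}\pi(D)$. Hence $u$ does not vanish identically on $L_0$. Moreover, $u'(\hat x-x)=0$ and $v'(\hat x-x)<0$. Thus the restrictions of $u$ and $v$ form a basis of the dual of $L_0$.

Let $(u_i,x_i)$ be exceptional pairs converging to $(u,x)$, and write $u_i=\alpha_iu+\beta_iv$ on $L_0$. For large $i$ we have $\alpha_i>0$ and $v'(\hat x-x_i)<0$.

Suppose that $\beta_i>0$. Then, for $y\in D\cap L$,

$$u_i'(y-x)=\alpha_iu'(y-x)+\beta_iv'(y-x)\le0,$$

with equality only if $y=x$. So $E(u_i)\cap L\subset\{x\}$. This is impossible, since $E(u_i)\cap L$ meets $C$ by (R1) and Proposition 3.1. Hence $\beta_i\le0$, and both terms on the right of

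$$0\ge u_i'(\hat x-x_i)=\alpha_iu'(\hat x-x_i)+\beta_iv'(\hat x-x_i)$$

are nonnegative. It follows that $\hat x\in E(u_i)$. As $\hat x$ lies in the relative interior of the facet $E(u)$, we get $u_i=u$.

Finally, the segment $E(u)\cap L$ contains $\hat x$, so that all its points other than the endpoints lie in $\operatorname{ri}E(u)\subset C$. Thus $x$ and $x_i$ are endpoints of this segment, and $x_i=x$ for large $i$. $\square$

**Proposition 4.2** *Let $n\ge2$, $j\ge1$, and let $F\subset\mathbb{R}^n$ be nonempty and evenly convex.*

*(i) If $F\in\mathcal{D}_j$, then $K^<\in\check{\mathcal{D}}_J$, where $J=j+2(n-2)\lfloor j/2\rfloor$.*

*(ii) If $F\in\check{\mathcal{D}}_j$, then $K^<\in\mathcal{D}_J$, where $J=j+2(n-2)\lceil j/2\rceil$.*

*Both statements remain true when $F$ and $K^<$ are interchanged.*

**Proof.** Put $e:=2\lfloor j/2\rfloor$ in case (i) and $e:=2\lceil j/2\rceil$ in case (ii). Call an integer *admissible* if it is odd in case (i) and even in case (ii).

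Let $C\subset\mathbb{R}^m$ be normalized, with $C=\{\nu\text{ admissible}\}$ for a level function $\nu$ of height $j$ on $D$. By Proposition 2.1, (3.1) and the symmetry between $C$ and $C^e$, it suffices to find a level function $\mu$ on $\mathbb{S}$, of height $j+(m-2)e$, with $N=\{\mu\text{ admissible}\}$. Define

$$\nu_k(u):=\max\{\nu(x)\mid(u,x)\in R_k\},\quad u\in A_k,$$

and

$$\mu(u):=\max\{ke+\nu_k(u)\mid0\le k\le m-2,\ u\in A_k\}.$$

Each set $\{\nu_k\ge i\}$ is a projection of a $\sigma$-compact set. Hence $\mu$ is a level function of the required height.

Given $u\in\mathbb{S}$, let $k\le m-2$ be the largest index with $u\in A_k$. By (4.1), $\nu_k(u)$ is admissible if and only if $u\in N$. Since $e$ is even, this settles the case $\mu(u)=ke+\nu_k(u)$.

Otherwise $\mu(u)=le+\nu_l(u)>ke$ for some $l<k$, so that $\nu_l(u)>e$. This can only happen in case (i), with $j$ odd and $\nu_l(u)=j$. Then $\mu(u)$ is odd. Also $E(u)$ contains a point $x$ with $\nu(x)=j$, and this point belongs to $C$. So $\mu(u)$ is admissible and $u\in N$. $\square$

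**Proposition 4.3** *All the bounds in Proposition 4.2 are sharp. Precisely, for all $n\ge2$ and $j\ge1$ there is a nonempty bounded evenly convex set $F\subset\mathbb{R}^n$ with $F\in\mathcal{D}_j$ and $K^<\notin\mathcal{D}_J$ in case (i), and one with $F\in\check{\mathcal{D}}_j$ and $K^<\notin\check{\mathcal{D}}_J$ in case (ii). The same holds with $F$ and $K^<$ interchanged.*

**Proof.** We keep the meaning of $e$ and of admissibility, and let $\Gamma$ be $\mathcal{D}_j$ in case (i) and $\check{\mathcal{D}}_j$ in case (ii). Choose a level function $\mu$ of height $J=j+(n-2)e$ on $\mathbb{T}$ such that $M:=\{\mu\text{ admissible}\}$ does not belong to $\mathcal{D}_J\cap\check{\mathcal{D}}_J$. Put $B_{n-1}:=\emptyset$ and

$$B_k:=\{\mu\ge ke\},\qquad M_k:=M\cap(B_k\setminus B_{k+1}),\qquad 0\le k\le n-2.$$

Then $M_k$ is of class $\Gamma$ in $B_k$. For $k=n-2$ this is shown by the level function $\mu-ke$. For $k<n-2$ it is shown by $\min\{\mu-ke,e\}$ in case (i) and by $\min\{\mu-ke,e-1\}$ in case (ii).

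For $1\le k\le n-2$, take a usc function $h_k:\mathbb{T}\to[0,1]$ with $\{h_k>0\}=B_k$. The sets

$$Y:=\{(\theta,y)\in\mathbb{T}\times\mathbb{R}^{n-2}\mid0\le y_k\le h_k(\theta),\ \forall k\},\qquad G:=\operatorname{co}\left[Y\cup(\{0_2\}\times[0,1]^{n-2})\right]$$

are compact. By the strict convexity of the disk, $Y=\{(p,y)\in G\mid\|p\|=1\}$. Let $F$ consist of the points $(p,y)\in G$ which satisfy

$$\theta'p<1,\ \ \theta\in\mathbb{T}\setminus M;\qquad\theta'p-y_k<1,\ \ \theta\in M_k,\ 1\le k\le n-2.$$

This set is bounded and evenly convex. It contains $G\setminus Y$, and so it has interior points. With the convention $y_0:=1$, a point $(\theta,y)\in Y$ belongs to $F$ if and only if

$$\theta\in M_l\ \text{ and }\ y_l>0\quad\text{for some }l\in\{0,\dots,n-2\}. \tag{4.2}$$

Partition $Y$ into the locally closed sets $Y_k$ on which $y_k$ is the last nonzero term of $y_0,\dots,y_{n-2}$. On $Y_k$ we have $\theta\in B_k$. Hence the first condition in (4.2) forces $l\ge k$, while the second forces $l\le k$. So $F\cap Y_k=\{(\theta,y)\in Y_k\mid\theta\in M_k\}$, and $F\in\Gamma$ by (P1) and (P2).

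By (4.2), $F$ contains a point of the form $(\theta,y)$ if and only if $\theta\in M$. Therefore

$$\mathbb{T}\setminus M=\{\theta\in\mathbb{T}\mid(\theta,0_{n-2},1)\in K^<\},$$

and the assertion on $K^<$ follows from (P1) and the choice of $M$.

For the interchanged statements, translate $F$ so that it is normalized. By (2.1), $F^e\sim K^<$, and the strict dual cone of $F^e$ belongs to the same classes as $F^{ee}=F$. So $F^e$ is the required example. $\square$

**Corollary 4.1** *Let $n\ge2$ and let $F\subset\mathbb{R}^n$ be nonempty and evenly convex. If one of $F$ and $K^<$ is $F_\sigma$, the other is $G_\delta$. If one of them is $G_\delta$, the other belongs to $\mathcal{D}_{2n-3}$. In the latter case the other set is always $F_\sigma$ if and only if $n=2$.*

**Proof.** Take $j=1$ in Propositions 4.2 and 4.3. $\square$

In $\mathbb{R}^3$, even a closed set can have a cone which is not $F_\sigma$.

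**Example 4.1** Let $\{\theta_i\mid i\ge1\}$ be dense in $\mathbb{T}$, and let $F:=\operatorname{cl}\operatorname{co}\{(\theta_i,i)\mid i\ge1\}\subset\mathbb{R}^2\times\mathbb{R}$. Clearly $(\theta_i,0,1)\notin K^<$. Let $\theta\in\mathbb{T}$ differ from all the $\theta_i$. Given an integer $k\ge1$, take $\varepsilon>0$ with $\theta'\theta_i\le1-\varepsilon$ for $i\le k$. The inequality $\theta'p\le1-\varepsilon+\varepsilon t/k$ holds at the generators, hence at every $(p,t)\in F$. It gives $\theta'p<1$ when $t<k$. As $k$ is arbitrary, $(\theta,0,1)\in K^<$. The complement of a countable dense subset of $\mathbb{T}$ is not $F_\sigma$, and so neither is $K^<$.

## 5 Countable Systems and Applications to Evenly Convex Hulls

The systems in Proposition 4.3 may need uncountably many strict inequalities. To reach the level $2n-3$ with countably many, we use a different construction and a Baire category test.

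Let $P$ be a nonempty compact set. We say that a set $B$ is **$0$-alternating** on $P$ if $B\cap P$ is meagre in $P$. It is **$(i+1)$-alternating** on $P$ if $B\cap P$ is meagre in $P$ and every nonempty relatively open subset of $P$ contains a nonempty compact set on which the complement of $B$ is $i$-alternating.

**Proposition 5.1** *If $B$ is $i$-alternating on $P$, then no level function $\nu$ of height $i$ on $P$ satisfies $B\cap P=\{\nu\text{ even}\}$.*

**Proof.** Given such a function, the $\sigma$-compact set $\{\nu\ge1\}$ is comeagre in $P$. By Baire's theorem it has interior points in $P$, which is impossible for $i=0$. For $i\ge1$, its interior contains a compact set $P'$ on which the complement of $B$ is $(i-1)$-alternating. On $P'$ the level function $\nu-1$ has height $i-1$, and $P'\setminus B=\{\nu-1\text{ even}\}$. The result follows by induction. $\square$

For $y=(x,r)$ and $v=(a,s)$ in $\mathbb{R}^d\times\mathbb{R}$, put

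$$[y,v]:=r+s-a'x.$$

Thus $[y,v]>0$ is the strict inequality in the unknown $y$ with coefficient vector $(a,-1,s)$. A **configuration** in $\mathbb{R}^{d+1}$ is a triple $(Y,V,U)$ of subsets of $\mathbb{R}^{d+1}$ such that $Y$ and $V$ are nonempty and compact, $U\subset V$ is countable, $[y,v]\ge0$ on $Y\times V$, and each $v\in V$ has a nonempty **contact set**

$$Y(v):=\{y\in Y\mid[y,v]=0\}.$$

With a configuration we associate the set

$$H:=\{v\in V\mid Y(v)\subset Y(u)\text{ for some }u\in U\}.$$

**Proposition 5.2** *For every $d\ge0$ there exist a configuration $(Y,V,U)$ in $\mathbb{R}^{d+1}$ and a $\sigma$-compact set $A\subset V$, meagre in $V$, such that:*

*(i) $Y(v)\cap Y(w)=\emptyset$ for all $v\in A$ and $w\in V\setminus A$;*

*(ii) $A\setminus H$ is $2d$-alternating on $V$;*

*(iii) if $d\ge1$, then $H$ is $(2d-1)$-alternating on some nonempty compact subset of $V$.*

**Proof.** For $d=0$, take $Y=V=\{0\}$ and $U=A=\emptyset$. We pass from $d$ to $d+1$ in four steps.

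*Step 1: a cone over the configuration.* The set $\Sigma:=\bigcup_{v\in A}Y(v)$ is $\sigma$-compact. Take a usc function $h:Y\to[0,1]$ with $\{h>0\}=\Sigma$, and a point $w\in V\setminus A$. In $\mathbb{R}^{d+1}\times\mathbb{R}$, define

$$\tilde Y:=\{\lambda(x,-1,r)\mid(x,r)\in Y,\ 0\le\lambda\le h(x,r)\},\quad\tilde V:=V\times\{0\},\quad\tilde U:=(U\cup\{w\})\times\{0\}.$$

Since $[\lambda(x,-1,r),(v,0)]=\lambda[(x,r),v]$, this is a configuration, and

$$\tilde Y(v,0)\subset\tilde Y(u,0)\iff Y(v)\cap\Sigma\subset Y(u).$$

If $v\notin A$, the right side always holds, by (i). If $v\in A$, it says that $Y(v)\subset Y(u)$, which fails for $u=w$. So the associated set $\tilde H$ satisfies $\tilde V\setminus\tilde H=(A\setminus H)\times\{0\}$. By (ii),

$$\text{the complement of }\tilde H\text{ is }2d\text{-alternating on }\tilde V. \tag{5.1}$$

*Step 2: places for small copies.* We construct points $y_i,v_i\in\mathbb{R}^{d+2}$, $i\ge1$, such that:

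(a) $[y_i,v_i]=0$, and $[y_i,v_l]>0$ for $i\ne l$;

(b) $[y_i,v]>0$ for $v\in\tilde V$, and $[y,v_i]>0$ for $y\in\tilde Y$;

(c) the distances from $y_i$ to $\tilde Y$ and from $v_i$ to $\tilde V$ tend to $0$, and every point of $\tilde V$ is a cluster point of both $(v_{2i})$ and $(v_{2i+1})$.

The formula $[y,(b,t)]=t-\ell_y(b)$ identifies the points $y\in\mathbb{R}^{d+2}$, linearly, with the affine functions $\ell_y$ on $\mathbb{R}^{d+1}$. The continuous functions

$$f(b):=\max_{y\in\tilde Y}\ell_y(b),\qquad\delta(b):=\max_{y\in Y}(-[y,b]),\qquad g:=f+\delta^2$$

vanish on $V$. Choose $w_i\in V$ such that every point of $V$ is a cluster point of both $(w_{2i})$ and $(w_{2i+1})$. Put $b_i:=w_i-(0_d,1/i)$, so that $\delta(b_i)=1/i$. Among the affine functions in the definitions of $f$ and $\delta$, let $f_i$ and $\delta_i$ attain the respective maxima at $b_i$. Define $y_i$ and $v_i$ by

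$$\ell_{y_i}:=f_i+\frac2i\,\delta_i-\frac1{i^2},\qquad v_i:=(b_i,g(b_i)).$$

Then $[y_i,v_i]=0$ and, for every $b$,

$$[y_i,(b,g(b))]=g(b)-\ell_{y_i}(b)\ge\left(\delta(b)-\frac1i\right)^2.$$

Taking $b=b_l$ and $b\in V$, we obtain (a) and the first half of (b). For $y\in\tilde Y$ we have $[y,v_i]\ge g(b_i)-f(b_i)=1/i^2$, which completes (b). Property (c) holds because the coefficients of the $\delta_i$ are bounded and $v_i-(w_i,0)\to0$.

*Step 3: the self-similar configuration.* Write $y_i=(x_i,r_i)$ and $v_i=(a_i,s_i)$ in $\mathbb{R}^{d+1}\times\mathbb{R}$. For $\varepsilon_i>0$, consider the affine bijections

$$\Phi_i(x,r):=y_i+(\varepsilon_ix,\ \varepsilon_ia_i'x+\varepsilon_i^2r),\qquad\Psi_i(a,s):=v_i+(\varepsilon_ia,\ \varepsilon_ix_i'a+\varepsilon_i^2s).$$

Since $[y_i,v_i]=0$, they satisfy

$$[\Phi_iy,\Psi_iv]=\varepsilon_i^2[y,v]. \tag{5.2}$$

Let $\Omega$ be a closed ball centred at the origin whose interior contains $\tilde Y$, $\tilde V$ and all the points $y_i$, $v_i$. We choose the $\varepsilon_i$ successively so that $\Phi_i$ and $\Psi_i$ map $\Omega$ into itself with Lipschitz constants at most $2^{-i}$, and

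$$[\cdot,\cdot]>0\quad\text{on}\quad\Phi_i\Omega\times\tilde V,\quad\tilde Y\times\Psi_i\Omega\quad\text{and}\quad\Phi_i\Omega\times\Psi_l\Omega\quad(i\ne l). \tag{5.3}$$

Indeed, at stage $i$ the function $[y_i,\cdot]$ is positive on the set $\tilde V\cup\bigcup_{l<i}\Psi_l\Omega\cup\{v_l\mid l>i\}$, by (a), (b) and the earlier choices. This set is compact, by (c). We take $\varepsilon_i$ so small that $[y,\cdot]$ is positive on it for every $y\in\Phi_i\Omega$, and that the symmetric condition holds for $\Psi_i\Omega$.

For a finite word $\tau=i_1\dots i_k$, possibly empty, put $\Phi_\tau:=\Phi_{i_1}\circ\dots\circ\Phi_{i_k}$, and define $\Psi_\tau$ likewise. A word is *even* if all its letters are even. Define

$$Y^*:=\operatorname{cl}\bigcup_\tau\Phi_\tau\tilde Y,\qquad V^\circ:=\bigcup_\tau\Psi_\tau\tilde V,\qquad V^*:=\operatorname{cl}V^\circ,\qquad U^*:=\bigcup_\tau\Psi_\tau\tilde U,$$

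$$P:=\operatorname{cl}\bigcup_{\kappa\text{ even}}\Psi_\kappa\tilde V,\qquad A^*:=\bigcup_\tau\Psi_\tau P.$$

Cancelling the common initial part of two words by (5.2), and then using (5.3) or Step 1, we see that $[\cdot,\cdot]\ge0$ on $\Phi_\tau\tilde Y\times\Psi_{\tau'}\tilde V$. This inequality and the existence of contact points pass to the closures, by compactness. So $(Y^*,V^*,U^*)$ is a configuration. Let $H^*$ be its associated set. By (c) and the Lipschitz bounds,

$$Y^*=\tilde Y\cup\bigcup_i\Phi_iY^*,\qquad V^*=\tilde V\cup\bigcup_i\Psi_iV^*,\qquad P=\tilde V\cup\bigcup_{i\text{ even}}\Psi_iP. \tag{5.4}$$

From (5.2)–(5.4), $Y^*(v)=\tilde Y(v)$ for $v\in\tilde V$, and $Y^*(\Psi_iv)=\Phi_iY^*(v)$ for $v\in V^*$. By (5.3), points taken from different terms of the decomposition of $V^*$ in (5.4) have disjoint contact sets. In particular these terms are pairwise disjoint. Since $U^*=\tilde U\cup\bigcup_i\Psi_iU^*$, induction on the length of $\tau$ gives

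$$H^*\cap\Psi_\tau V^*=\Psi_\tau H^*,\qquad H^*\cap\Psi_\tau\tilde V=\Psi_\tau\tilde H. \tag{5.5}$$

A point $z\in V^*\setminus V^\circ$ lies in sets $\Psi_\tau V^*$ with $\tau$ arbitrarily long. Any $v\in V^*$ whose contact set meets $Y^*(z)$ lies in the same sets. Their diameters tend to $0$, so that $v=z$. Since $U^*\subset V^\circ\subset A^*$, this proves (i) for the new configuration and shows that $H^*\subset V^\circ$.

*Step 4: category.* By (5.4), $P\cap\Psi_iV^*$ equals $\Psi_iP$ for $i$ even and is empty for $i$ odd. Hence $P$ misses $\Psi_\tau V^*$ unless $\tau$ is even. By (c), we also have the following property:

(d) every neighbourhood of a point of $\Psi_\tau\tilde V$ contains $\Psi_{\tau i}V^*$ for some even $i$ and for some odd $i$.

Let $\kappa$ be even. By (d), each point of $\Psi_\kappa\tilde V$ is a limit of points of the sets $\Psi_{\kappa i}P\subset P$, with $i$ even, and these sets miss $\Psi_\kappa\tilde V$. So the compact set $\Psi_\kappa\tilde V$ is nowhere dense in $P$. As $H^*\cap P\subset\bigcup_{\kappa\text{ even}}\Psi_\kappa\tilde V$, the set $H^*\cap P$ is meagre in $P$. Again by (d), every nonempty relatively open subset of $P$ contains some $\Psi_\kappa\tilde V$. From (5.1) and (5.5) we conclude that $H^*$ is $(2d+1)$-alternating on $P$, which proves (iii). By (5.5), the same is true on every $\Psi_\tau P$.

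Next, the union of the sets $\Psi_{\tau\kappa}\tilde V$, with $\kappa$ even, is dense in $\Psi_\tau P$. By (d), each of its points is a limit of points of the sets $\Psi_{\tau\kappa i}V^*$, with $i$ odd, and these sets miss $\Psi_\tau P$. So $\Psi_\tau P$ is nowhere dense in $V^*$, and the $\sigma$-compact set $A^*$ is meagre in $V^*$.

Finally, by (d), every nonempty relatively open subset of $V^*$ contains some $\Psi_\tau P$. On that set the complement of $A^*\setminus H^*$ coincides with $H^*$. Thus $A^*\setminus H^*$ is $(2d+2)$-alternating on $V^*$, which proves (ii). $\square$

**Proposition 5.3** *Let $n\ge2$. If $S$ is countable, then the strict dual cone of the set (1.1) belongs to $\mathcal{D}_{2n-3}$. Moreover, there is a countable system of strict linear inequalities in $\mathbb{R}^n$ whose solution set is bounded, has interior points and satisfies $K^<\notin\check{\mathcal{D}}_{2n-3}$. In particular, this cone belongs to no $\mathcal{D}_j$ with $j<2n-3$.*

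**Proof.** If $S$ is countable, then $F$ is $G_\delta$ and Corollary 4.1 applies.

For the second assertion, take the configuration of Proposition 5.2 with $d=n-1$. If $y\in Y$, then $[y+(0_d,1),v]\ge1$ for all $v\in V$. So there is a closed ball $B\subset\mathbb{R}^n$ of positive radius with $[\cdot,\cdot]>0$ on $B\times V$. Put $G:=\operatorname{co}(Y\cup B)$ and

$$F:=\{y\in G\mid[y,u]>0,\ \forall u\in U\}.$$

This set is bounded and contains $B$. Since $G$ is compact and convex and $U$ is countable, $F$ is the solution set of countably many strict linear inequalities.

Let $v=(a,s)\in V$. The affine function $[\cdot,v]$ is nonnegative on $G$, and its zero set in $G$ is $\operatorname{co}Y(v)$. If $v\in H$, this zero set misses $F$. If $v\notin H$, then each function $[\cdot,u]$, $u\in U$, is nonnegative and not identically zero on $\operatorname{co}Y(v)$. All these functions are then positive on $\operatorname{ri}\operatorname{co}Y(v)$, which is therefore contained in $F$. Hence

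$$H=\{(a,s)\in V\mid(a,-1,s)\in K^<\}.$$

By Propositions 5.1 and 5.2(iii) and by (P1), $K^<\notin\check{\mathcal{D}}_{2d-1}=\check{\mathcal{D}}_{2n-3}$. $\square$

**Corollary 5.1** *Let $n\ge2$ and $\emptyset\ne X\subset\mathbb{R}^n$.*

*(i) If $X$ is analytic, then $\operatorname{eco}X$ is analytic.*

*(ii) If $X$ is $\sigma$-compact, then $\operatorname{eco}X\in\mathcal{D}_{2n-3}$.*

*(iii) For some bounded countable set $X$, $\operatorname{eco}X\notin\check{\mathcal{D}}_{2n-3}$.*

**Proof.** The complement of the strict dual cone of $\operatorname{eco}X$ is a projection of $\{(a,b,x)\mid x\in X,\ a'x\ge b\}$. So the cone is coanalytic in case (i) and $G_\delta$ in case (ii). These two statements now follow from Proposition 3.2 and Corollary 4.1.

For (iii), translate the set $F$ constructed in Proposition 5.3 so that it is normalized, and divide each of its inequalities by the right-hand side, which is positive. This gives $F=X^e$ for a countable set $X$, to which we may add $0_n$. Then $\operatorname{eco}X=X^{ee}=F^e$. This set is bounded, and $F^e\sim K^<$ by (2.1). $\square$
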